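# Worst-case and Smoothed Complexity of Trimmed Estimation Using Selection Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Least trimmed squares (LTS), its sparse version and the minimum covariance determinant (MCD) are computed in practice by concentration steps, which alternate between fitting a subset and keeping the best-fitting samples. We determine the complexity of reaching a fixed point of these steps. For LTS and MCD, finding any fixed point is PLS-complete. After a small Gaussian perturbation of the data, the unmodified FAST-LTS, sparse LTS and FAST-MCD iterations stop after polynomially many steps with high probability, in every dimension and from every start. For regression, noise in the responses alone suffices: exchanging one sample at a time reaches an exact local minimum of LTS in a polynomial number of steps, whatever the design matrix.

## 1 Introduction

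A trimmed estimator fits a model to the $m$ out of $n$ samples that suit it best. The classical examples are LTS and MCD (Rousseeuw, 1984), and sparse LTS adds a lasso penalty (Alfons et al., 2013). Global optimization of LTS and MCD is NP-hard (Bernholt and Fischer, 2004; Bernholt, 2006), and exact methods are exponential in the dimension $p$ (Mount et al., 2014; Meng et al., 2026). Standard software therefore runs *concentration steps* until the subset stops changing (Rousseeuw and Van Driessen, 1999, 2006). Under suitable conditions, local optima already have good statistical properties (Yang et al., 2018).

Can a fixed point be found in polynomial time, by these steps or by any other method? To our knowledge this has been open since the steps were introduced. The general bounds we know count the subsets that can be visited, which gives $n^{O(p)}$ for LTS and $n^{O(p^2)}$ for MCD. Giloni and Padberg (2002) compute local minima of LTS through concave minimization. Bhatia et al. (2015) and Shen and Sanghavi (2019) prove fast convergence of the estimation error, but they need a well-behaved design and few outliers.

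More is known for $k$-means. Predicting the output of Lloyd's method is PSPACE-complete (Roughgarden and Wang, 2016), yet its smoothed running time is polynomial (Arthur et al., 2011). Li et al. (2025) study when its fixed points are local minima, and Pokojovy et al. (2026) give rates for approximate stationarity. Manthey et al. (2024) prove PLS-hardness for the Hartigan–Wong method, which evaluates each move *after* refitting. Concentration steps evaluate moves before refitting, so they have more fixed points and hardness is a stronger claim. For general quadratic programs, finding a KKT point is CLS-complete (Fearnley et al., 2024) and finding a local minimum is NP-hard (Ahmadi and Zhang, 2022). None of these results covers trimming.

Barik and Honorio (2023) study support recovery with outliers. They relax the choice of samples to weights in $[0,1]$, lift the loss with a constant coordinate, and read the selected samples off the KKT conditions. Their relaxation suggests the first of three observations on our question.

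**Observation 1.** Fixed points are the KKT points of the relaxation whose weights are binary.

**Observation 2.** If a step makes little progress, one parameter nearly satisfies the KKT conditions of two subsets. Subtracting them leaves equations in the moved samples only.

**Observation 3.** A candidate solution can be rescaled. In regression this gives an equation in the responses alone. In a hard instance it gives a switch that turns on only for a valid witness.

**Contributions.**

1. For every design, a single-exchange rule finds an exact local minimum of LTS or sparse LTS in polynomially many steps once the responses are noisy (Theorem 4.1).
2. The unmodified concentration steps for LTS, sparse LTS and MCD have polynomial smoothed complexity (Theorems 4.2 and 4.3).
3. Without noise, finding any fixed point of LTS or MCD is PLS-complete (Theorem 4.4).

## 2 Estimators and data models

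Throughout, $S\subset[n]$ has size $m<n$, and $\|\cdot\|$ is the Euclidean norm.

**Regression.** Let $X\in\mathbb R^{n\times p}$ have rows $x_i$, and let $r(\theta)=y-X\theta$. For $\lambda\ge0$, put
$$L(S,\theta)=\|r_S(\theta)\|^2+\lambda\|\theta\|_1,\qquad F(S)=\min_\theta L(S,\theta),\qquad Q(\theta)=\min_S L(S,\theta).$$
LTS minimizes $Q$ with $\lambda=0$, and sparse LTS does so with $\lambda>0$. A *fit* of $S$ is any minimizer of $L(S,\cdot)$. The *loss* of sample $i$ is $r_i(\theta)^2$.

**Covariance.** Let $z_1,\dots,z_n\in\mathbb R^p$ with $p<m$. Put $w_i=(z_i,1)$ and $M_S=\sum_{i\in S}w_iw_i^\top$. If $\mu_S$ and $\Sigma_S$ are the mean and covariance of $S$, then $\det M_S=m^{p+1}\det\Sigma_S$. MCD minimizes this determinant. The loss of sample $i$ is
$$\ell_i=w_i^\top M_S^{-1}w_i=\tfrac1m\left(1+(z_i-\mu_S)^\top\Sigma_S^{-1}(z_i-\mu_S)\right).$$

**Definition 2.1.** A set $S$ with its fit is a *fixed point* if no loss in $S$ exceeds a loss outside $S$. For MCD, a singular $M_S$ also counts. From any other set, a *concentration step* moves to $m$ samples of smallest loss and refits.

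**Definition 2.2.** The *exchange rule* for regression takes $i\in S$ of largest loss and $j\notin S$ of smallest loss. It stops if $|r_i|<|r_j|$ or $r_i=0$. Otherwise it replaces $i$ by $j$ and refits.

**Noisy responses.** The design is arbitrary. The $y_i$ are independent Gaussians with arbitrary means in $[-1,1]$ and variance $\sigma^2\le1$. The means may contain any number of outliers.

**Perturbed data.** All entries of $(X,y)$, or of the $z_i$, are independent Gaussians of this kind (Spielman and Teng, 2004).

## 3 Relaxation with selection weights

Let $b$ range over $[0,1]^n$ with $\sum_ib_i=m$, and consider
$$\min_{b,\theta}\ \sum_i b_i\,r_i(\theta)^2+\lambda\|\theta\|_1,\qquad\qquad \min_{b,\,\vartheta\succ0}\ \sum_ib_i\langle w_iw_i^\top,\vartheta\rangle-\ln\det\vartheta. \tag{1}$$

**Lemma 3.1.** The KKT points of (1) with binary $b$ are exactly the fixed points, apart from singular ones for MCD. Every local minimizer of $Q$ gives a fixed point. A regression fixed point whose losses in $S$ are strictly below those outside $S$ is a local minimizer of $Q$.

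*Proof.* Let $b$ be the indicator of $S$. Stationarity in the parameter says that $\theta$ is a fit, or that $\vartheta=M_S^{-1}$. The conditions on $b$ say that the multiplier of $\sum_i b_i=m$ separates the losses in $S$ from the others.

Next let $\theta$ be a local minimizer of $Q$, with $Q(\theta)=L(S,\theta)$. Since $L(S,\cdot)\ge Q$, it is a local minimizer of the convex function $L(S,\cdot)$, and hence a fit. Finally, under strict separation, $Q=L(S,\cdot)$ near $\theta$. ∎

**Limitations of the relaxation.** KKT points need not be globally optimal. Take $x_i=1$, $y=(0,0,10,11)$, $m=2$ and $\lambda=0$. The last two samples form a fixed point of value $1/2$, while the optimum is $0$. We therefore do not rely on the invexity argument of Barik and Honorio.

## 4 Computing a fixed point

We state the results informally here. Appendix A has the formal statements and proofs, and Appendix B has the auxiliary lemmas.

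**Theorem 4.1 (Informal).** With noisy responses, the exchange rule reaches a local minimum of LTS in $\tilde O(n^7/\sigma^2)$ steps with probability $0.99$, for every design. A polynomial bound also holds for sparse LTS.

**Theorem 4.2 (Informal).** On perturbed data, concentration steps for LTS and sparse LTS stop after polynomially many steps with high probability.

**Theorem 4.3 (Informal).** The same holds for MCD.

**Theorem 4.4 (Informal).** Finding a fixed point of LTS or MCD is PLS-complete.

### 4.1 Slow steps

**Lemma 4.5 (Informal).** In a slow regression step, a signed sum of the moved responses nearly vanishes. So does the same signed sum of each active covariate. The moved samples also lie near two parallel hyperplanes.

For a single exchange, the first conclusion says that $|y_i|\approx|y_j|$, which noise rules out. For a concentration step, the signed sums are unlikely to vanish when few samples move, and the hyperplanes are unlikely to exist when many move. This division by the number of moved samples follows Arthur et al. (2011).

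### 4.2 Encoding local search

We reduce from a general local search problem through the following one.

> **Signs.** Given $a_1,\dots,a_N\in\mathbb Z^p$ and $h_1,\dots,h_N\in\mathbb Z+\frac12$, find $s\in\{\pm1\}^N$ such that $s_i\big(h_i+\langle a_i,\sum_js_ja_j\rangle\big)>0$ for all $i$.

**Lemma 4.6.** Signs is PLS-hard.

Circuits can be evaluated with geometrically decreasing weights (Krentel, 1990; Schäffer and Yannakakis, 1991). The difficulty is to feed the result back. Each $s_i$ reinforces itself with strength $\|a_i\|^2$, so a weak signal cannot flip a heavy variable.

We build a *cell* that turns on when it holds a valid witness and otherwise exerts almost no force on its own bits. A cell can therefore be written by a cell of half its weight. Chains of cells carry valid witnesses from the smallest weight to the largest.

### 4.3 Choosing the update rule

Concentration steps never increase $F$. Performing one exchange after each concentration step therefore gives FAST-LTS the guarantee of Theorem 4.1. Single moves were used earlier by Hawkins (1994), who evaluates them after refitting. Har-Peled and Sadri (2005) bound single moves for $k$-means in terms of the spread of the points. Our bound needs only the responses to be separated.

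**Concluding remarks.** Trimmed estimation has local optima that are hard to find, but the hardness disappears under slight noise. Our upper bounds are polynomial in the inverse failure probability, as in Beier and Vöcking (2006), and we do not prove them in expectation. The exponents are not optimized. We leave open whether unmodified concentration steps are polynomial when only the responses are noisy.

## Appendix A. Formal Statements and Proofs

Let $\delta\in(0,1)$, let $Y=\|y\|$, and let $F_*$ be the least positive value of $F$. The notation $\tilde O$ hides logarithms of $n,p,1/\sigma,1/\delta$. Every step bound holds simultaneously for all starting sets, all choices of fit and all ways of breaking ties.

### A.1 Proof of Lemma 4.5

Let $\theta$ be a fit of $S$. Put $r=r(\theta)$, $v=X\theta$ and $\tau=\max_{i\in S}|r_i|$. The derivative of $t\mapsto L(S,(1+t)\theta)$ vanishes at $0$, so $2\langle r_S,v_S\rangle=\lambda\|\theta\|_1$. Hence
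$$F(S)=\langle r_S,y_S+v_S\rangle=\|y_S\|^2-\|v_S\|^2,\qquad \tau\le\|r_S\|\le Y,\qquad F(S)\le2\sqrt m\,Y\tau. \tag{2}$$

For another $m$-set $S'$, write $O=S\setminus S'$, $I=S'\setminus S$ and $W=O\cup I$. Let $\chi_l=1$ on $I$ and $\chi_l=-1$ on $O$. Call the move *admissible* if $O$ contains a sample of largest loss in $S$ and no loss in $I$ exceeds a loss in $O$.

Exchanges are admissible by definition. So are concentration steps: if all samples of largest loss in $S$ stayed, then $S'$ would contain $S$ and one more sample.

**Lemma 4.5.** *Suppose the move is admissible, $\tau>0$, and $F(S)-F(S')\le\gamma^2\tau^2$ with $0<\gamma\le1$. Let $B\ge1$ bound the absolute entries of $X$ and $y$. There are $c,e\in\{\pm1\}^W$ and $A\subseteq[p]$ such that:*

- *(a) $|c^\top y_W|\le(3.5+\sqrt{|W|})\,\gamma Y$;*
- *(b) $|c^\top X_{W,k}|\le2nB^2\gamma$ for every $k\in A$;*
- *(c) $y_W$ is within $2npB^2\gamma$ of the span of $e$ and the columns of $X_{W,A}$.*

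*Proof.* Put $g=-\sum_{l\in W}\chi_lr_l^2$. Then $L(S',\theta)=F(S)-g$, so $0\le g\le\gamma^2\tau^2$. Match $O$ with $I$, pairing the largest loss with the smallest. Every pair contributes a nonnegative amount to $g$, so $0\le\tau^2-r_l^2\le g$ on $W$. Let $e_l$ be the sign of $r_l$, with $e_l=1$ if $r_l=0$, and let $c_l=\chi_le_l$. Then
$$|r_l-\tau e_l|\le\gamma^2\tau\qquad(l\in W). \tag{3}$$

Suppose the $\ell_1$-norm is affine on the segment from $\theta-th$ to $\theta+th$, where $t>0$. The derivative of $L(S,\cdot)$ along $h$ is zero. With $a(h)=\sum_{l\in W}\chi_lr_l\langle x_l,h\rangle$, this gives
$$L(S',\theta\pm th)=F(S)-g\mp2t\,a(h)+t^2\|X_{S'}h\|^2.$$
The left side is at least $F(S)-\gamma^2\tau^2$. Therefore
$$2t|a(h)|\le\gamma^2\tau^2+t^2\|X_{S'}h\|^2. \tag{4}$$

For (a), take $h=\theta$ and $t=\gamma\tau/Y\le1$. Since $\|X_{S'}\theta\|\le\|y_{S'}\|+\|r_{S'}\|\le2Y$, inequality (4) gives $|a(\theta)|\le2.5\gamma\tau Y$. Also $a(\theta)=\sum_W\chi_lr_ly_l+g$. By (3),
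$$\tau|c^\top y_W|\le2.5\gamma\tau Y+\gamma^2\tau^2+\gamma^2\tau\sqrt{|W|}\,Y,$$
which implies (a).

For (b), let $A=\{k:|\theta_k|\ge\gamma\tau\}$. For $k\in A$, take $h$ to be the $k$-th coordinate vector and $t=\gamma\tau$. Then (4) gives $|a(h)|\le\gamma\tau nB^2$. By (3), $a(h)$ differs from $\tau c^\top X_{W,k}$ by at most $\gamma^2\tau nB$.

For (c), each entry of $y_W-X_{W,A}\theta_A-\tau e$ is at most $\gamma^2\tau+pB\gamma\tau$ in absolute value. Now use $\tau\le\sqrt nB$ and $|W|\le n$. ∎

### A.2 Proof of Theorem 4.1

**Theorem 4.1.** *Let $\Delta=\min_{i\ne j}\big||y_i|-|y_j|\big|>0$. For every $X$, the exchange rule stops at a local minimizer of $Q$ after at most*
$$1+\frac{25mY^2}{\Delta^2}\ln\frac{Y^2}{F_*}\quad(\lambda=0),\qquad\qquad 1+\frac{100mY^4}{\Delta^2F_*}\quad(\lambda>0)$$
*steps. With noisy responses, with probability at least $1-3\delta$, the first bound is $\tilde O(n^7\sigma^{-2}\delta^{-2})$ and the second is polynomial in $n$, $1/\sigma$, $1/\delta$ and $\max_{i,k}|X_{ik}|/\lambda$.*

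*Proof.* Put $\gamma=\Delta/(5Y)$. An exchange has $|W|=2$, so $|c^\top y_W|\ge\Delta>(3.5+\sqrt2)\gamma Y$. By Lemma 4.5(a), it decreases $F$ by more than $\gamma^2\tau^2$. Lemma B.2 gives both bounds.

At termination, either the losses are strictly separated and Lemma 3.1 applies, or $r_S=0$ and $Q(\theta)=0$ by (2).

With noisy responses, apply Lemma B.1 to the $n(n-1)$ variables $y_i\pm y_j$. This gives $\Delta\ge\delta\sigma/n^2$ with probability at least $1-\delta$. Lemma B.1 also gives $Y^2=\tilde O(n)$, and Lemma B.2 bounds $F_*$. ∎

### A.3 Proof of Theorem 4.2

**Theorem 4.2.** *On perturbed data, with probability at least $1-3\delta$, the number of concentration steps is $\tilde O(n^6p^2(n+p)^2\sigma^{-2}\delta^{-2})$ if $\lambda=0$. It is polynomial in $n,p,1/\sigma,1/\delta,1/\lambda$ if $\lambda>0$.*

*Proof.* Let $B$ be the entry bound of Lemma B.1, and set
$$\varepsilon=\frac{\delta\sigma}{128n(n+p)},\qquad\gamma=\frac{\varepsilon}{5npB^2}.$$
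Suppose the entries are bounded by $B$ and some step gains at most $\gamma^2\tau^2$. Then some tuple $(W,c,e,A)$ satisfies (a), (b) and (c) of Lemma 4.5 with every bound replaced by $\varepsilon$.

Fix a tuple with $|W|=s\ge2$ and $|A|=k$. Event (b) depends only on $X$ and has probability at most $(\varepsilon/\sigma)^k$. Given $X$, events (a) and (c) together have probability at most $(\varepsilon/\sigma)^{\max(1,s-k-1)}$. The total exponent is $q=\max(k+1,s-1)$.

At most $2q$ pairs $(k,s)$ have exponent $q$. Each has at most $(4n)^sp^k\le(4n)^{q+1}p^{q-1}$ tuples. The union bound is thus at most
$$\frac{32n^2\varepsilon}{\sigma}\sum_{q\ge1}q\left(\frac{4np\varepsilon}{\sigma}\right)^{q-1}\le\frac{128n^2\varepsilon}{\sigma}\le\delta .$$
Outside this event every step gains more than $\gamma^2\tau^2$, and Lemma B.2 applies. ∎

### A.4 Proof of Theorem 4.3

**Theorem 4.3.** *On perturbed data, with probability at least $1-6\delta$, concentration steps for MCD stop after $\mathrm{poly}(n,1/\sigma,1/\delta)$ steps. The polynomial does not depend on $p$ or $m$.*

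*Proof.* Let $B$ be the entry bound of Lemma B.1, and let $G(S)=\ln\det M_S$. Set
$$\varepsilon=\frac{\delta^2\sigma^4}{(3n)^{57}B^4},\qquad \gamma=\frac{\varepsilon}{2nB^2}.$$

**Range of $G$.** Hadamard's inequality gives $G\le(p+1)\ln(nB^2)$. Let $Z$ have rows $z_i$. Then $\det M_S$ is the product of the squared distances of the columns of $[\mathbf 1,Z_S]$ from the spans of the earlier columns. Since $m>p$, Lemma B.1 shows that with probability at least $1-\delta$, for every $S$, all these distances are at least $\delta\sigma/(p2^n)$. So $G$ ranges over an interval of length $\tilde O(n^2)$. It remains to rule out a step with $G(S)-G(S')\le\gamma^2$.

**Consequences of a slow step.** Let $\xi_1,\dots,\xi_{p+1}$ be the eigenvalues of $E=M_S^{-1/2}(M_{S'}-M_S)M_S^{-1/2}$. Put $g=-\operatorname{tr}E=-\sum_W\chi_l\ell_l\ge0$. Then
$$G(S)-G(S')=g+\sum_k\big(\xi_k-\ln(1+\xi_k)\big).$$
We have $\xi-\ln(1+\xi)\ge\min(\xi^2,1)/4$. A slow step therefore has $g\le\gamma^2$ and $\|E\|_{\rm op}\le2\gamma$. The diagonal entries of $M_S$ are at most $nB^2$, so
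$$\text{every entry of }\textstyle\sum_{l\in W}\chi_lw_lw_l^\top\text{ lies in }[-\varepsilon,\varepsilon]. \tag{5}$$

Let $\nu=\max_{i\in S}\ell_i\le1$. As in A.1, $|\ell_l-\nu|\le g$ on $W$. Let $P=\Sigma_S^{-1}$, and choose $k$ to maximize $P_{kk}$. Then $P_{kk}\ge B^{-2}$, and $P_{kk}$ bounds every entry of $P$ in absolute value. Define
$$\psi(z)=\big((z-\mu_S)^\top P(z-\mu_S)+1-m\nu\big)/P_{kk}.$$
Its $z_k^2$ coefficient is $1$, all its coefficients are at most $2n^2B^2$ in absolute value, and $|\psi(z_l)|\le\varepsilon$ on $W$. Let $d=\binom{p+2}2\le3p^2$ be the number of coefficients.

**Case $|W|\ge4d$.** Round the other coefficients of $\psi$ to multiples of $\varepsilon/(dB^2)$. This gives one of at most $p(5n^2dB^4/\varepsilon)^d$ fixed polynomials, and it is at most $2\varepsilon$ in absolute value at $4d$ samples.

A monic quadratic in one variable lies in $[-2\varepsilon,2\varepsilon]$ on a set of length at most $4\sqrt\varepsilon$. Conditioning on the other coordinates, each sample has this property with probability at most $2\sqrt\varepsilon/\sigma$. A union bound over the polynomials and the $n^{4d}$ choices of samples gives $p(240n^8B^4\varepsilon/\sigma^4)^d\le\delta$.

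**Case $|W|\le12p$.** The last column in (5) gives $\|\sum_W\chi_lz_l\|_\infty\le\varepsilon$. For a fixed signed set this has probability at most $(\varepsilon/\sigma)^p$. There are at most $(3n)^{12p}$ signed sets, so the total is at most $\delta$.

**Case $12p<|W|<4d$.** Here $p\ge2$. Let $U$ consist of the first $h=\lfloor p/2\rfloor$ columns of $Z$, and let $\eta=\delta\sigma/n^3$. If some $2h$ rows of $U$ have least singular value below $\eta$, then one of their columns is within $\eta\sqrt h$ of the span of the others. By Lemma B.1 this has probability at most $hn^{2h}(\eta\sqrt h/\sigma)^{h+1}\le\delta$.

Condition on any $U$ outside this event. For each remaining column $V$ of $Z$, the vector $U_W^\top\operatorname{diag}(\chi)V_W$ is Gaussian with covariance $\sigma^2U_W^\top U_W\succeq\sigma^2\eta^2I$. These $p-h$ vectors are independent, and their entries appear in (5). So (5) has probability at most $(\varepsilon/(\sigma\eta))^{h(p-h)}$.

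Since $h(p-h)\ge2p^2/9$, there are at most $(3n)^{12p^2}\le(3n)^{54h(p-h)}$ signed sets. The total is again at most $\delta$. ∎

### A.5 Proof of Lemma 4.6

We start from the following problem. Given circuits $\mathrm{Val},\mathrm{Next}:\{0,1\}^k\to\{0,1\}^k$, find $\omega$ with $\mathrm{Val}(\mathrm{Next}(\omega))\le\mathrm{Val}(\omega)$, where values are read as binary numbers. It contains the PLS-complete problem Flip (Johnson et al., 1988).

Let $q$ be a quadratic in variables $\xi_j\in[0,1]$, some of which are declared *binary*. Assume that no monomial of degree two consists only of binary variables. Put $R_j=\sum_l|\partial_j\partial_lq|$. A point is *$P$-stable* if its binary variables lie in $\{0,1\}$ and, for every $j$,
$$\xi_j<1\Rightarrow\partial_jq\le R_j/P,\qquad\qquad \xi_j>0\Rightarrow\partial_jq\ge-R_j/P .$$
By Lemma B.3, it suffices to construct $q$ and a polynomially bounded $P$ such that every $P$-stable point reveals a solution $\omega$.

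**Transcripts.** Build Val from the constant $1$ and half adders. A half adder maps $a,b$ to the unique bits $c,e$ with $a+b=2c+e$. Let the circuit have $d\ge k$ wires, with distinct output wires $o_1,\dots,o_k$, most significant first. A *transcript* $s\in\{0,1\}^d$ lists the wire values on some input.

We use vectors $u\in[0,1]^{2d+1}$ with coordinates $u_{i0},u_{i1}$ for each wire $i$ and one extra coordinate $u_*$. For any $s\in\{0,1\}^d$, its *lift* $\hat s$ has $\hat s_*=\hat s_{i,s_i}=1$ and $\hat s_{i,1-s_i}=0$.

Let $Cu=0$ collect the equations $u_{i0}+u_{i1}=u_*$ and the half-adder equations. The latter are written in the variables $u_{i1}$, with $u_*$ for the constant. The matrix $C$ has at most $2d$ integer rows, each of $\ell_1$-norm at most $5$. Moreover, $C\hat s=0$ exactly when $s$ is a transcript.

Set $K=10^6d$, $\beta=1/(100d)$ and $P=10^3K^2d^2$.

**Gates.** A gate of weight $\Omega$ with inputs $a,b$ is a continuous variable $g$. It contributes $\Omega g(3/2-a-b)$ to $q$.

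**Cells.** A cell has a level $t\in[k]$, a weight $\Omega$, binary variables $s\in\{0,1\}^d$, continuous variables $u$, and an input vector $u^-$. It contributes
$$\Omega\Big[u_*-10J-K\|Cu\|^2-\beta\sum_iu^-_{i,1-s_i}\Big],\qquad J=\sum_iu_{i,1-s_i}+u_{o_t,0}+\sum_{r<t}f_ru_{o_r,0}.$$
Here $u_{i,1-s_i}$ stands for $s_iu_{i0}+(1-s_i)u_{i1}$, and the *flags* $f_r$ are gates defined next.

**Assembly.** Form the following list, and give its $j$-th item weight $256^{-j}$.

1. For $t=1,\dots,k$ in turn: the *top cell* of level $t$; a gate $\bar f_t$ with both inputs equal to that cell's $u_*$; a gate $f_t$ with both inputs equal to $\bar f_t$.
2. The gates of a NAND circuit, the *controller*, in topological order.
3. A placeholder, whose weight we call $\Omega_0$.

The controller reads the flags and the top cells. It takes the largest $t$ with $f_t=1$ and lets $\omega$ be the input stored in the coordinates $u_{i1}$ of that top cell. If no flag is $1$, it lets $\omega=0^k$. It outputs, on $2d$ distinct gates, the wire coordinates of $\hat z$, where $z$ is the transcript of Val on $\mathrm{Next}(\omega)$.

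Level $t$ is a chain of cells with weights $\Omega_0,2\Omega_0,4\Omega_0,\dots$, ending at its top cell. The first cell's input is the controller's output. Every other cell's input is the preceding cell's $u$. The construction has polynomial size.

Fix a $P$-stable point.

**Claim 1.** *If the inputs of a gate are within $1/8$ of Boolean values, the gate equals their NAND exactly.*

The gate's own term has derivative at least $\Omega/4$ in absolute value, with the correct sign. The gate is read only by later gates, by chains with later top cells, and by first cells. The weights in a chain sum to less than twice its top weight. These terms therefore contribute at most $20\Omega/255<\Omega/12$ to the derivative. Since $R_j\le3\Omega$, stability forces the stated value.

Suppose now that $f_1,\dots,f_{t-1}$ are Boolean. Call $s$ *$t$-valid* if it is a transcript with $s_{o_t}=1$, and with $s_{o_r}=1$ for every $r<t$ that has $f_r=1$.

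**Claim 2.** *In a cell of level $t$, if $s$ is $t$-valid then $\|u-\hat s\|_\infty\le1/8$. Otherwise $\|u\|_\infty\le69/K$.*

Put $\rho=\|Cu\|$. With all other variables fixed, $q/\Omega$ equals, up to a constant, the concave function
$$\phi(u)=u_*-10J-K\rho^2-\langle\pi,u\rangle .$$
The last term comes from the next cell or from gates. In both cases $\pi\ge0$ and $\|\pi\|_1\le1/50$.

Each of the at most $3d$ coordinates of $u$ has $R_j\le101Kd\,\Omega$. Stability and concavity give $\phi(u)\ge\max\phi-303Kd^2/P\ge\max\phi-1/K$, where the maximum is over the cube. The equations $u_{i0}+u_{i1}=u_*$ also give
$$\|u-u_*\hat s\|_\infty\le J+\rho. \tag{6}$$

If $s$ is $t$-valid, then $\phi(\hat s)\ge49/50$. So $(1-u_*)+10J+K\rho^2\le0.03$, and (6) gives the first assertion.

If $s$ is not $t$-valid, we show that $u_*\le5J+6\rho$. If $s$ is not a transcript, some row satisfies $|C_j\hat s|\ge1$, and (6) gives $u_*\le\rho+5(J+\rho)$. Otherwise a required output $o_r$ is $0$. Then both $u_{o_r,0}$ and $u_{o_r,1}$ occur in $J$, so $u_*\le J+\rho$.

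Comparing with $\phi(0)=0$ gives $10J+K\rho^2\le u_*+1/K$. Hence
$$5J+K\rho^2\le6\rho+1/K\le K\rho^2/2+19/K.$$
It follows that $J\le4/K$, $\rho\le7/K$ and $u_*\le62/K$. Finally, $\|u\|_\infty\le u_*+\rho\le69/K$.

**Claim 3.** *If the input of a cell of level $t$ is within $1/8$ of the lift of a $t$-valid $z'$, then the cell's $s$ is $t$-valid.*

Suppose not. We have
$$\Omega^{-1}\partial q/\partial s_i=10(u_{i1}-u_{i0})+\beta(u^-_{i1}-u^-_{i0}).$$
By Claim 2, the first term is at most $690/K$ in absolute value. The second is at least $3\beta/4$ in absolute value, and it is positive exactly when $z'_i=1$. The tolerance $R_j/(P\Omega)$ is at most $21/P$. Since $3\beta/4>690/K+21/P$, stability gives $s=z'$, a contradiction.

**Conclusion.** By Claims 1 and 2 and induction on $t$, every flag is Boolean, and $f_t=1$ exactly when the top cell of level $t$ is $t$-valid. The controller therefore computes correctly. The string $\mathrm{Val}(\omega)$ has a $1$ wherever $f=f_1\cdots f_k$ does, so $\mathrm{Val}(\omega)\ge f$.

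Suppose $\mathrm{Val}(\mathrm{Next}(\omega))>\mathrm{Val}(\omega)$. Let $t$ be the first position where $\mathrm{Val}(\mathrm{Next}(\omega))$ differs from $f$. Then $f_t=0$, and the controller's transcript $z$ is $t$-valid. Applying Claims 3 and 2 along the chain shows that its top cell is $t$-valid. So $f_t=1$, a contradiction. Hence $\omega$ is a solution. ∎

### A.6 Proof of Theorem 4.4

**Theorem 4.4.** *Fix a rational $\alpha\in(1/2,1)$. For rational data, finding a fixed point of LTS with $m=\lceil\alpha n\rceil$ is PLS-complete, and finding a local minimizer of $Q$ is PLS-hard. Finding a fixed point of MCD, with $m$ part of the input, is PLS-complete.*

*Proof.* For membership, use $F(S)$ or $\det M_S$ as the cost and a concentration step as the neighbor, taking the minimum-norm fit for LTS. The costs are rationals of polynomial bit length. They decrease strictly at every step, by the identities in A.1 and A.4.

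For hardness, take an instance of Signs. Below, $U=2^{\mathrm{poly}}$ bounds its numbers and all dimensions. The notation $O(\cdot)$ hides factors polynomial in $U$, and $\varepsilon=U^{-C}$ for a large absolute constant $C$. There is one *pair sample* $(i,\varsigma)$ for each $i\in[N]$ and $\varsigma=\pm1$. Put $v=\sum_{(i,\varsigma)\in S}\varsigma a_i$.

**LTS.** Choose $n$ polynomially large with $n-m\ge N$ and $2m-n\ge N+p$. Take an orthonormal basis for the columns of the $(m-N)\times p$ Vandermonde matrix with nodes $1,\dots,m-N$. For a suitable $U$, any $p$ rows of this basis have least singular value at least $1/U$. The samples are:

- $m-N$ *anchors*, given by the rows of this basis rounded to precision $\varepsilon^4$, with response $0$;
- the pair samples $(x,y)=(\varsigma\varepsilon a_i,\ 1-\varsigma\varepsilon^2h_i)$;
- $n-m-N$ copies of $(0,2)$.

Every $S$ contains at least $p$ anchors, so its fit is unique and is $O(\varepsilon)$. The three groups have residuals $O(\varepsilon)$, $1+O(\varepsilon^2)$ and $2$. A fixed point therefore consists of all anchors and $N$ pair samples.

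For such a set, $X_S^\top X_S=I+O(\varepsilon^2)$ and $\theta=\varepsilon v+O(\varepsilon^3)$. The residual of $(i,\varsigma)$ is
$$1-\varepsilon^2\varsigma\,(h_i+\langle a_i,v\rangle)+O(\varepsilon^4). \tag{7}$$
Since $|h_i+\langle a_i,v\rangle|\ge1/2$, exactly one sample of each pair has residual below $1$, and the other is above $1$. The $N$ lower ones lie in $S$, and their signs solve Signs. Lemma 3.1 transfers the hardness to local minimizers.

**MCD.** Work in $\mathbb R^{p+1}$ and put $H=10N$. The anchors are $H$ copies of each signed coordinate vector. Let $m=2(p+1)H+N$, and define
$$w_0=(2,1)^\top,\quad M_0=\operatorname{diag}(2H,\,2(p+1)H)+Nw_0w_0^\top,\quad\kappa=w_0^\top M_0^{-1}w_0,\quad\kappa_1=(M_0^{-1}w_0)_1 .$$
Both $\kappa$ and $\kappa_1$ are positive, by the Sherman–Morrison formula. The pair samples are
$$(\varsigma\varepsilon a_i,\ 2+\varepsilon^2c_{i\varsigma}),\qquad c_{i\varsigma}=-\frac{\|a_i\|^2+2\kappa\varsigma h_i}{4H\kappa_1}.$$

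Let $M_A$ be the sum of $ww^\top$ over all anchors. Then $w^\top M_A^{-1}w\le3/(4H)$ for anchors, and it lies in $[2/H,\,2.5/H]$ for pair samples. Any $S$ omits at most $N$ anchors and has at most $2N$ pair samples, so $0.925M_A\preceq M_S\preceq1.5M_A$. Anchors thus always have smaller loss than pair samples. A fixed point again consists of all anchors and $N$ pair samples.

For such a set,
$$M_S=\begin{pmatrix}2HI+O(\varepsilon^2)&\varepsilon vw_0^\top+O(\varepsilon^3)\\ \varepsilon w_0v^\top+O(\varepsilon^3)&M_{22}\end{pmatrix},\qquad M_{22}=M_0+O(\varepsilon^2).$$
By the Schur complement formula, the loss of $(i,\varsigma)$ is
$$w_0^\top M_{22}^{-1}w_0+2\varepsilon^2\kappa_1c_{i\varsigma}+\frac{\varepsilon^2}{2H}\|\varsigma a_i-\kappa v\|^2+O(\varepsilon^4)=C_S-\frac{\varepsilon^2\kappa}{H}\,\varsigma\,(h_i+\langle a_i,v\rangle)+O(\varepsilon^4),$$
where $C_S$ does not depend on $(i,\varsigma)$. We conclude as after (7). ∎

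*Remark.* Expansion (7) survives moving each response by at most $\varepsilon^4$, and such a move can ensure $\Delta\ge\varepsilon^4/n$. So unless PLS = FP, no algorithm can replace the polynomial dependence on $1/\Delta$ in Theorem 4.1 by a polynomial in $\log(1/\Delta)$.

## Appendix B. Auxiliary Lemmas and Proofs

**Lemma B.1.** *A Gaussian of variance at least $\sigma^2$ lies in $[-\varepsilon,\varepsilon]$ with probability at most $\varepsilon/\sigma$. A vector with law $N(\mu,\sigma^2I)$ is within $\varepsilon$ of a fixed subspace of codimension at least $j$ with probability at most $(\varepsilon/\sigma)^j$. With probability at least $1-\delta$, any $N$ given Gaussian entries of our models are at most $B=1+\sqrt{2\ln(2N/\delta)}$ in absolute value.*

*Proof.* The density is at most $1/(\sigma\sqrt{2\pi})$, which gives the first claim. Apply it to $j$ orthonormal vectors perpendicular to the subspace for the second. The third follows from the Gaussian tail bound and a union bound. ∎

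**Lemma B.2.** *Suppose each of $T$ successive regression steps has $\tau>0$ and decreases $F$ by at least $\gamma^2\tau^2$. Then*
$$T\le1+m\gamma^{-2}\ln(Y^2/F_*)\quad(\lambda=0),\qquad\qquad T\le1+4mY^2/(\gamma^2F_*)\quad(\lambda>0).$$
*With noisy responses, with probability at least $1-\delta$ we have $F_*\ge(\delta\sigma2^{-n})^2$ if $\lambda=0$. If $\lambda>0$, then with the same probability $F_*\ge\min\{\eta^2/4,\ \lambda\eta/(2\max|X_{ik}|)\}$, where $\eta=\delta\sigma/n$.*

*Proof.* Before each step, $F_*\le F\le Y^2$. If $\lambda=0$, then $\tau^2\ge F/m$, so each step multiplies $F$ by at most $1-\gamma^2/m$. If $\lambda>0$, then (2) gives $\tau^2\ge F^2/(4mY^2)$, so each step increases $1/F$ by at least $\gamma^2/(4mY^2)$.

For $\lambda=0$, $F(S)$ is the squared distance from $y_S$ to the column space of $X_S$. It is identically zero if that space is $\mathbb R^m$. Otherwise apply Lemma B.1, with a union bound over at most $2^n$ sets.

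For $\lambda>0$, all $|y_i|\ge\eta$ with probability at least $1-\delta$. For any $i\in S$, either $|r_i|\ge\eta/2$ or $\|\theta\|_1\max|X_{ik}|\ge\eta/2$. ∎

**Lemma B.3.** *Finding a $P$-stable point, with $P$ given in unary, reduces to Signs.*

*Proof.* For a binary variable put $N_j=1$ and $\pi_j=1/P$. For a continuous variable put $N_j=P^2$ and $\pi_j=P$. Let $D_j=\pi_jR_j$, so that $D_j/N_j=R_j/P$.

If $\partial_j\partial_lq\ne0$, then $\pi_j\pi_l\ge1$, and so $2|x_jx_l|\le\pi_jx_j^2+\pi_lx_l^2$ for all real $x_j,x_l$. Summing gives $\nabla^2q+\operatorname{diag}(D)\succeq0$.

Introduce bits $b_{ji}$ for $i\in[N_j]$, and put $\xi_j=N_j^{-1}\sum_ib_{ji}$. The quadratic
$$\Phi(b)=q(\xi)+\sum_jD_j\Big(\tfrac12\xi_j^2-N_j^{-2}\sum_i(i-\tfrac12)b_{ji}\Big)$$
is convex, and
$$N_j\,\partial\Phi/\partial b_{ji}=\partial_jq+(D_j/N_j)\big(N_j\xi_j-i+\tfrac12\big).$$

Suppose $b$ is binary, with this derivative nonnegative where $b_{ji}=1$ and nonpositive where $b_{ji}=0$. Put $t=N_j\xi_j$. If $t>0$, some bit with $i\ge t$ equals $1$, so $\partial_jq\ge-R_j/(2P)$. If $t<N_j$, some bit with $i\le t+1$ equals $0$, so $\partial_jq\le R_j/(2P)$. Thus $\xi$ is $P$-stable.

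With $s=2b-1$, we can write $\nabla\Phi=Ms+h$ with $M\succeq0$ rational. A rational factorization $M=AA^\top$ is computable in polynomial time: take an $LDL^\top$ decomposition and write each pivot as a sum of rational squares using a binary expansion.

Multiply $A$ by a common denominator of the entries of $A$ and $h$, multiply $h$ by its square, and add $1/2$ to each $h_i$. The rows of $A$, together with $h$, form an instance of Signs. By integrality, each of its solutions satisfies the required sign conditions on $\nabla\Phi$. ∎
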